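# Initial improvement bounds later improvement in trial-by-trial Maximum Entropy and Harmonic Grammar learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Can sampling noise make a gradual learner look abrupt? Moreton (2018) proved that, in a suitably matched experiment, a Maximum Entropy learner with zero initial weights never improves faster than it does at the start. His proof concerns a noiseless, continuous-time idealization. This paper extends the theorem to learners that update on single examples, with any fixed learning rate $\eta$ and any initial weights, in Maximum Entropy, Harmonic Grammar, and Noisy Harmonic Grammar. Over any $N$ consecutive trials, however late, the expected gain in forced-choice performance is at most $N$ times the first-trial gain, plus two corrections. The correction for noise is of order $\eta\log N$. The correction for transfer is, in the Maximum Entropy case, quadratic in the initial weights, where the earlier bound was linear. Examples show that the logarithm, the quadratic dependence, and the coefficient of the transfer term cannot be improved.

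## 1 Introduction

A plateau followed by rapid improvement is often taken as evidence against gradual weight adjustment. That inference needs a theorem saying what gradual learners cannot do. Moreton (2018, Proposition 2) supplied one for Maximum Entropy (MaxEnt) phonotactic learning. If the test matches the learner's initial error, then the log-odds of a correct two-alternative forced-choice (2AFC) response changes fastest at time zero. For small nonzero initial weights he gave approximate bounds that are linear in their size. He concluded that abruptness in this learner requires transfer, and asked whether related learners behave likewise.

The learners in common use sample one datum at a time and take steps of fixed size (Jäger, 2007; Boersma and Pater, 2016). Moreton's argument does not apply to them. It rests on the fact that the gradient of a concave function never lengthens along gradient flow (see Brézis, 1973). That remains true for small deterministic steps on a smooth objective (Barzilai et al., 2025), but a random step can lengthen the gradient, and in Harmonic Grammar the objective is not smooth. Approximating the whole run by the flow gives error bounds that grow with the length of training, whereas the question is what can happen after a long plateau.

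The closest techniques come from the study of the last iterate of stochastic subgradient methods. From Zhang (2004) and Shamir and Zhang (2013) we borrow two ideas: comparing the learner with its own earlier states, and recursing on block averages. Harvey et al. (2019) showed that the resulting logarithmic factors can be necessary. Beretta et al. (2026) control the displacement of proximal orbits over successively longer windows. These works bound optimization error up to constant factors. To exclude acceleration, we need to bound later speed by initial speed with leading constant exactly one.

Section 3 proves such a bound. Section 4 derives the main result on 2AFC performance, which contains Moreton's theorem as a limiting case. Sections 5 and 6 give versions for individual learners and single trials, and Section 7 compares the bounds with the earlier ones. Sections 8 and 9 show that both corrections in the main result are needed.

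## 2 Learners, training, and testing

There are $n$ candidates and $m$ constraints. Column $c_j$ of the $m\times n$ matrix $C$ holds the scores of Candidate $j$, whose harmony under weights $w\in\mathbb R^m$ is $w\cdot c_j$. Norms are Euclidean and logarithms are natural. Put
$$R=\max_{i,j}\|c_i-c_j\|,$$
and assume $R>0$. For binary constraints, $R^2\le m$.

The grammar outputs the candidate that maximizes $w\cdot c_j+\nu_j$, with a fixed, possibly random, rule for ties. The noise vector $\nu$ is integrable and its distribution does not depend on $w$. Write $p(w)$ for the output distribution. Three cases are familiar (Hayes, 2017; Flemming, 2021):

- Independent standard Gumbel noise gives MaxEnt, with $p_j(w)\propto e^{w\cdot c_j}$.
- Taking $\nu_j=\zeta\cdot c_j$ with $\zeta\sim\mathcal N(0,\sigma^2I)$ gives Noisy Harmonic Grammar, without clipping.
- Taking $\nu=0$ gives Harmonic Grammar.

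Training data have distribution $p^+$. Starting from a fixed $w_0$, the learner updates by
$$w_{k+1}=w_k+\eta d_k,\qquad d_k=c_k^+-c_k^-,$$
where $\eta>0$ is arbitrary. We allow three rules.

| Rule | $c_k^+$ | $c_k^-$ |
|---|---|---|
| Batch | $Cp^+$ | $Cp(w_k)$ |
| Delta | scores of a sample from $p^+$ | $Cp(w_k)$ |
| Error-driven | scores of a sample from $p^+$ | scores of a sample from $p(w_k)$ |

Samples are drawn independently given the history $\mathcal F_k$ of the preceding trials. The last rule is the Perceptron, or Gradual Learning Algorithm for Harmonic Grammar.

Let $g(w)=C(p^+-p(w))$, $g_k=g(w_k)$, and $G=\|g_0\|$. Under every rule,
$$E[d_k\mid\mathcal F_k]=g_k,\qquad \|d_k\|\le R,\qquad\|g(w)\|\le R. \tag{1}$$
We use the standard potential of a random-utility model (McFadden, 1981; Berthet et al., 2020),
$$L(w)=w\cdot Cp^+-E\max_j(w\cdot c_j+\nu_j).$$
For MaxEnt this is the log-likelihood, up to a constant. Bounding the maximum at $z$ below by the value of the candidate that wins at $w$ gives
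$$L(z)\le L(w)+g(w)\cdot(z-w). \tag{2}$$
Adding (2) to its counterpart with $w$ and $z$ exchanged gives
$$(g(w)-g(z))\cdot(w-z)\le0. \tag{3}$$

A test pairs a candidate drawn from $r^+$ with one drawn from $r^-$. Performance after $k$ trials is the mean harmony advantage
$$\lambda_k=v\cdot w_k,\qquad v=C(r^+-r^-).$$
Under the Luce rule on exponentiated harmonies, this is the mean log-odds of a correct response, the measure Moreton uses. The expected gain on the first trial is
$$\Delta=E[\lambda_1-\lambda_0]=\eta\,v\cdot g_0 .$$

For any $\alpha>0$, define the *mismatch* $\delta=\|g_0-\alpha v\|$, and put
$$\Delta^*=\Delta+\frac{\eta\delta^2}{2\alpha}=\frac{\eta}{2\alpha}\left(\alpha^2\|v\|^2+G^2\right). \tag{4}$$
Moreton's hypothesis is $p^+-p(w_0)=\alpha(r^+-r^-)$. It implies $\delta=0$ and $\Delta^*=\Delta$.

A design is *matched at zero* if $p^+-p(0)=\alpha(r^+-r^-)$, and for such a design we always use this $\alpha$. In a *standard design*, the candidates are divided into positive and negative, $p^+=r^+$ is uniform on the positive ones, and $r^-$ is uniform on the negative ones. If $p(0)$ is uniform, as in MaxEnt, a standard design is matched at zero, and $\alpha$ is the proportion of negative candidates.

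## 3 The weights cannot sustain more than their initial speed

The argument has two passes. The first transfers a bound on progress over the whole history to each of its final segments. The second uses those bounds to control an arbitrary block. Both passes concern only sequences of numbers, so we isolate them. Throughout, a block runs from $s$ to $t>s$ and has length $N=t-s$.

**Lemma 1.** *Let $0\le\gamma<1$, $a\ge0$, and $b\ge G^2/2$. Given real numbers $\ell_0,\dots,\ell_T$, write $\bar\ell_{s,t}=N^{-1}\sum_{j=s}^{t-1}\ell_j$. Suppose that numbers $D_{s,t}$ satisfy, for all $0\le s<t\le T$,*
$$\frac{D_{s,t}}{2N}\le\bar\ell_{s,t}-\ell_s+aN^\gamma, \tag{5}$$
$$\ell_t-\bar\ell_{s,t}\le\frac{D_{s,t}}{2N}+bN^\gamma, \tag{6}$$
$$\ell_t-\ell_0\le\frac{tG^2}2+\frac{D_{0,t}}{2t}. \tag{7}$$
*Then, with $K=(a+b)/(1-\gamma)$, every block satisfies*
$$\ell_t-\bar\ell_{s,t}\le\frac{N-1}2G^2+KN^\gamma, \tag{8}$$
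$$\frac{D_{s,t}}{2N}\le\frac{N-1}2G^2+aN^\gamma+K\sum_{i=2}^Ni^{\gamma-1}. \tag{9}$$

*Proof.* Fix $t$ and put $P_N=\ell_t-\bar\ell_{t-N,t}$. We prove (8) by downward induction on $N$. Inequalities (7) and (5) give $P_t\le tG^2/2+at^\gamma$. Since $b\ge G^2/2$, this settles $N=t$.

For $2\le N\le t$, adding (5) and (6) gives
$$2P_N\le\ell_t-\ell_{t-N}+(a+b)N^\gamma .$$
Also $\ell_t-\ell_{t-N}=NP_N-(N-1)P_{N-1}$. So if (8) holds for $N$, then
$$\begin{aligned}(N-1)P_{N-1}&\le(N-2)P_N+(1-\gamma)KN^\gamma\\&\le\frac{(N-1)(N-2)}2G^2+K(N-1-\gamma)N^\gamma .\end{aligned}$$
Convexity of $x^{1+\gamma}$ gives $(N-1-\gamma)N^\gamma\le(N-1)^{1+\gamma}$. Dividing by $N-1$ completes the induction.

Now fix $s$. For $2\le i\le N$, (8) gives
$$\bar\ell_{s,s+i}-\bar\ell_{s,s+i-1}=\frac{\ell_{s+i-1}-\bar\ell_{s,s+i-1}}{i}\le\frac{G^2}2+Ki^{\gamma-1}.$$
Sum over $i$, use $\bar\ell_{s,s+1}=\ell_s$, and substitute into (5) to get (9). □

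**Proposition 1.** *For every learner of Section 2 and every block,*
$$E\|w_t-w_s\|^2\le\eta^2\left[N(N-1)G^2+NR^2(1+4\log N)\right], \tag{10}$$
$$EL(w_t)-\frac1N\sum_{j=s}^{t-1}EL(w_j)\le\eta\left[\frac{N-1}2G^2+2R^2\right]. \tag{11}$$

*Proof.* We use only (1) and (2). Replacing $w_k$ by $w_k/\eta$, $L(w)$ by $L(\eta w)/\eta$, and $g(w)$ by $g(\eta w)$ preserves both, so assume $\eta=1$.

Put $\xi_j=d_j-g_j$. Expanding the square and applying (2) gives, on every run and for every $z$,
$$\|w_{j+1}-z\|^2-\|w_j-z\|^2\le2\bigl(L(w_j)-L(z)\bigr)+2\xi_j\cdot(w_j-z)+R^2 .$$
Sum over $s\le j<t$, first with $z=w_s$ and then with $z=w_t$:
$$\|w_t-w_s\|^2\le2\sum_j\bigl(L(w_j)-L(w_s)\bigr)+2U+NR^2, \tag{12}$$
$$2\sum_j\bigl(L(w_t)-L(w_j)\bigr)\le\|w_t-w_s\|^2+2V+NR^2, \tag{13}$$
where
$$U=\sum_j\xi_j\cdot(w_j-w_s),\qquad V=\sum_j\xi_j\cdot(w_j-w_t).$$
Also, by (2) and the arithmetic–geometric mean inequality,
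$$L(w_t)-L(w_0)\le G\|w_t-w_0\|\le\frac{tG^2}2+\frac{\|w_t-w_0\|^2}{2t}. \tag{14}$$

The $\xi_j$ are martingale differences, so $EU=0$. The term $V$ needs more care, because $w_t$ depends on the noise in the block. Put $S=\sum_j\xi_j$ and $\mu_j=E[w_j\mid\mathcal F_s]$. Then $V=U-S\cdot(w_t-w_s)$ and $E[S\mid\mathcal F_s]=0$, so
$$EV=-E[S\cdot(w_t-\mu_t)].$$
Orthogonality gives $E\|S\|^2\le NR^2$. Since conditional expectation minimizes squared error, for $j\ge s$ we have
$$\begin{aligned}E\|w_{j+1}-\mu_{j+1}\|^2&\le E\|w_{j+1}-\mu_j\|^2\\&\le E\|w_j-\mu_j\|^2+2E[g_j\cdot(w_j-\mu_j)]+R^2 .\end{aligned}$$
The middle term is nonpositive by (3), because $E[g(\mu_j)\cdot(w_j-\mu_j)]=0$. As $\mu_s=w_s$, it follows that $E\|w_t-\mu_t\|^2\le NR^2$. Cauchy–Schwarz now gives $EV\le NR^2$.

Take expectations in (12)–(14). Lemma 1 applies with
$$\ell_j=EL(w_j),\quad D_{s,t}=E\|w_t-w_s\|^2,\quad\gamma=0,\quad a=R^2/2,\quad b=3R^2/2 .$$
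Its conclusions give (11) and (10), since $K=2R^2$ and $\sum_{i=2}^N1/i\le\log N$. □

The proposition holds for stochastic supergradient ascent on any concave function, provided the updates satisfy (1). It requires neither smoothness nor the existence of optimal weights. The latter matters here, since the MaxEnt likelihood of an exceptionless pattern often has no finite maximizer.

## 4 Initial improvement bounds later improvement, up to a logarithm

We can now state the main result. It bounds the root-mean-square change in performance, and hence also the expected gain or loss.

**Proposition 2.** *For every learner of Section 2, every $\eta>0$, every $w_0$, every $\alpha>0$, and every block of $N$ trials,*
$$\bigl|E[\lambda_t-\lambda_s]\bigr|\le\sqrt{E(\lambda_t-\lambda_s)^2}\le N\left(\Delta+\frac{\eta\delta^2}{2\alpha}\right)+\frac{\eta R^2}{2\alpha}(1+4\log N). \tag{15}$$
*If the design is matched at zero, then $\delta=0$ when $w_0=0$, and in general*
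$$\delta\le\frac{R^2\|w_0\|}{4}\ \ \text{for MaxEnt},\qquad\delta\le\frac{R\|w_0\|}{\sigma\sqrt{2\pi}}\ \ \text{for Noisy Harmonic Grammar}. \tag{16}$$

*Proof.* For every $x\ge0$,
$$\|v\|x\le\frac{\eta N\alpha\|v\|^2}2+\frac{x^2}{2\eta N\alpha}. \tag{17}$$
Take $x^2=E\|w_t-w_s\|^2$. By Cauchy–Schwarz, the left side is at least $\sqrt{E(\lambda_t-\lambda_s)^2}$. Substituting (10) on the right and using (4) proves (15).

In a design matched at zero, $\delta=\|Cp(w_0)-Cp(0)\|$. For MaxEnt, the Jacobian of $Cp(w)$ is the covariance matrix $H(w)$ of the score vector under $p(w)$. Along any unit vector the scores lie in an interval of length at most $R$, so their variance is at most $R^2/4$. Hence
$$0\preceq H(w)\preceq(R^2/4)I, \tag{18}$$
which gives the first bound in (16).

For the second, the total variation distance between $\mathcal N(w_0,\sigma^2I)$ and $\mathcal N(0,\sigma^2I)$ is
$$2\Phi\left(\frac{\|w_0\|}{2\sigma}\right)-1\le\frac{\|w_0\|}{\sigma\sqrt{2\pi}},$$
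where $\Phi$ is the standard normal distribution function. The outputs at $w_0$ and at $0$ can be coupled to disagree with at most this probability, and their scores differ by at most $R$. □

The right side of (15) does not depend on when the block begins. A long plateau therefore buys no later burst. If $\delta=0$ and $G>0$, the bound is
$$\Delta\left[N+\frac{R^2}{2G^2}(1+4\log N)\right],$$
so noise is worth only logarithmically many extra trials, whatever the learning rate.

To recover continuous time, take the batch MaxEnt learner and let $\eta\to0$ with $\eta s$ and $\eta t$ converging. Since $g$ is Lipschitz, the updates converge to the gradient flow, and $\eta\log N\to0$. The flow thus satisfies
$$|\dot\lambda(\tau)|\le\dot\lambda(0)+\frac{\delta^2}{2\alpha}\qquad\text{for all }\tau\ge0. \tag{19}$$
The case $\delta=0$ is Moreton's Proposition 2.

## 5 Individual learners obey the same limit

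A smooth group curve can conceal abrupt individual curves that rise at different times (Gallistel et al., 2004). We therefore also want a bound that holds for all blocks of a single run at once.

**Proposition 3.** *Fix $T\ge1$ and $0<\epsilon<1$. For every learner of Section 2, with probability at least $1-\epsilon$, all blocks with $0\le s<t\le T$ satisfy*
$$|\lambda_t-\lambda_s|\le N\Delta^*+\frac{31\eta R^2}{\alpha}\sqrt{N\log(2T^2/\epsilon)} .$$

*Proof.* Rescale to $\eta=1$ as before. We use the following case of Pinelis (1994, Theorem 3.5): a sum of $N$ martingale differences in a Hilbert space, each of norm at most $A$, has norm at least $x$ with probability at most $2\exp(-x^2/(2NA^2))$.

Put $\Lambda=\log(2T^2/\epsilon)$ and $B=R\sqrt{8\Lambda}$. We have $\|\xi_j\|\le2R$, and there are at most $T^2$ blocks. So with probability at least $1-\epsilon$, every block satisfies $\|\sum_{j=s}^{t-1}\xi_j\|\le B\sqrt N$. Fix a run on which this holds.

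Exchanging the order of summation gives
$$U=\sum_{i=s}^{t-1}d_i\cdot\sum_{j=i+1}^{t-1}\xi_j,\qquad V=-\sum_{i=s}^{t-1}d_i\cdot\sum_{j=s}^{i}\xi_j .$$
Both are at most $RBN^{3/2}$. By (12)–(14), Lemma 1 applies to the run itself, with
$$\ell_j=L(w_j),\quad D_{s,t}=\|w_t-w_s\|^2,\quad\gamma=1/2,\quad a=b=RB+R^2/2 .$$
Since $K=4a$ and $\sum_{i=2}^Ni^{-1/2}\le2\sqrt N$, we get
$$\frac{\|w_t-w_s\|^2}{2N}\le\frac{NG^2}2+9a\sqrt N .$$
As $\Lambda\ge\log2$, we have $9a\le31R^2\sqrt\Lambda$. Restore $\eta$ and apply (17) and (4). □

## 6 In MaxEnt, expected improvement is bounded on every single trial

Proposition 2 is weak for very short blocks. The smoothness of MaxEnt lets us shorten the block to one trial, with a noise correction of order $\eta^2$.

**Proposition 4.** *For a MaxEnt learner using any of the three rules, every $\eta>0$, and every $k\ge0$,*
$$E\|g_k\|^2\le G^2+2\eta R^4\qquad\text{and}\qquad\bigl|E[\lambda_{k+1}-\lambda_k]\bigr|\le\Delta^*+\frac{\eta^2R^4}{\alpha}.$$

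*Proof.* Put $q_j=E\|g_j\|^2$ and $h=\eta R^2$. The gradient of $\|g(w)\|^2$ is $-2Hg$. Let $\tilde c$ be the centered score vector under $p(w)$, so that $\|\tilde c\|\le R$. By (18), the second derivative of $\|g\|^2$ along a unit vector $u$ is
$$2\|Hu\|^2-2E_{p(w)}\bigl[(g\cdot\tilde c)(u\cdot\tilde c)^2\bigr]\le\frac{R^4}8+\frac{R^4}2 .$$
Taylor's theorem, (1), and $g\cdot Hg\ge0$ therefore give
$$q_{j+1}\le q_j+\tfrac5{16}h^2R^2. \tag{20}$$
If $k<4/h$, summing (20) proves the first claim.

Otherwise, take $N=\lceil4/h\rceil$, $t=k+1$, and $s=t-N\ge0$. The left side of (11) equals
$$\frac1N\sum_{i=1}^Ni\,E\bigl[L(w_{s+i})-L(w_{s+i-1})\bigr].$$
By Taylor's theorem, (18), and (20), the $i$th expectation is at least
$$\eta\left(q_{s+i-1}-\tfrac18hR^2\right)\ge\eta\left(q_k-\tfrac5{16}(N-i)h^2R^2-\tfrac18hR^2\right).$$
The mean of $N-i$ with weights proportional to $i$ is $(N-1)/3$. Thus (11) yields
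$$q_k\le G^2+R^2\left(\frac4{N+1}+\frac h8+\frac5{48}(N-1)h^2\right)\le G^2+hR^2\left(1+\frac18+\frac5{12}\right),$$
which proves the first claim in this case too.

The second claim follows from (4) and
$$\bigl|E[\lambda_{k+1}-\lambda_k]\bigr|\le\eta\|v\|\sqrt{q_k}\le\frac\eta{2\alpha}\left(\alpha^2\|v\|^2+q_k\right).\qquad\square$$

## 7 Acceleration puts a lower bound on transfer

Suppose a MaxEnt learner in a standard design has expected gain $\Gamma$ over some block of $N$ trials. Solving (15) and (16) for the initial weights gives
$$\|w_0\|^2\ge\frac{32}{NR^4}\left[\frac{\alpha(\Gamma-N\Delta)}\eta-\frac{R^2}2(1+4\log N)\right].$$
The only property of the constraint set that enters is $R$.

For a direct comparison, take the continuous-time scenario of Moreton's Section 7, in which $\lambda(0)=\dot\lambda(0)=0$ and $\|w_0\|\le\rho$. Let the constraints be binary, with $m^\star$ of them distinguishing the two test distributions. His Equation 40 and Section 7 give, through a first-order approximation,
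$$\lambda(\tau)\le\tfrac14\rho m\sqrt{m^\star}\,\tau+\rho\sqrt{m^\star}.$$
Here $v\cdot g_0=0$, so $G\le\delta\le m\rho/4$. Also $\|v\|\le\sqrt{m^\star}$. The limit of (10) bounds the slope by $\|v\|G$. Together with (19), this gives
$$|\lambda(\tau)|\le\tau\min\left\{\tfrac14\rho m\sqrt{m^\star},\ \frac{m^2\rho^2}{32\alpha}\right\}.$$
This holds for every $\rho$ without approximation. The additive term is gone, and the slope is quadratic for small $\rho$.

## 8 Noise can contribute a logarithm, even from zero weights

The remaining results are examples. Each uses MaxEnt, two real-valued constraints, and a standard design with $\alpha\ge1/2$ and $R^2\le8$.

Two of them use the following device. Replacing each negative candidate by the same large number of copies changes neither $v$ nor $R$. As that number grows, $\alpha\to1$, and the distribution of output scores converges, locally uniformly in $w$, to the MaxEnt distribution on the negative candidates alone. Call this the *diluted limit*. Over a fixed number of trials there are finitely many possible sequences of sampled score vectors, so expected performance converges too. We may therefore compute in the limit and choose the number of copies last.

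**Proposition 5.** *Fix $\eta>0$ and either the delta rule or the error-driven rule. There are examples, one for each $N$, with $w_0=0$, $\delta=0$, and*
$$E[\lambda_N-\lambda_0]\ge N\Delta+\left(\tfrac14-o(1)\right)\eta\log N\qquad(N\to\infty).$$

*Proof.* Let $N\ge3$ and $\theta=N^{-1/2}$. Take two positive candidates with scores $(1,\pm1)$. The negative candidates are $2N$ with scores $(0,0)$ and two *walls* with scores $(-\theta,\pm1)$. Work in the diluted limit and write $w_k=(u_k,y_k)$. The total probability of the walls and the expected update are
$$\pi_k=\frac{e^{-\theta u_k}\cosh y_k}{N+e^{-\theta u_k}\cosh y_k},\qquad g_k=(1+\theta\pi_k,\,-\pi_k\tanh y_k).$$
Since $\pi_0=1/(N+1)$ and $v=g_0=(1+\theta\pi_0,0)$,
$$E[\lambda_N-\lambda_0]-N\Delta=(1+\theta\pi_0)\,\eta\theta\left(\sum_{k<N}E\pi_k-N\pi_0\right). \tag{21}$$

We first show that the walls confine $y_k$. Put
$$\beta=\eta\theta(1+\theta),\qquad B_k=2\eta+5\log N+\beta k,\qquad Z_k=\max(|y_k|-B_k,0).$$
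On every run, $0\le\theta u_k\le\beta k$ and $|y_{k+1}-y_k|\le2\eta$. If $|y_k|\le B_k-2\eta$, then $Z_{k+1}=0$.

Otherwise, suppose by symmetry that $y_k>B_k-2\eta$. The wall $(-\theta,1)$ has harmony at least $5\log N$, and the other negative candidates have harmony at most $0$. Their total probability is therefore at most $3N^{-4}$. Since $y_{k+1}\ge-2\eta$,
$$Z_{k+1}\le Z_k+\eta(1-c^-_{k,2}),$$
where $c^-_{k,2}$ is the second coordinate of $c_k^-$. The added term has conditional mean at most $6\eta N^{-4}$. Combining the two cases gives $EZ_k\le6\eta N^{-3}$ for $k\le N$.

Put $Y_k=Ey_k^2$. From $y_k^2\le B_k^2+2|y_k|Z_k$ and $|y_k|\le2\eta N$, we obtain
$$Y_k\le B_k^2+24\eta^2N^{-2}\le2B_k^2 .$$

Next we show that confinement requires the walls to have substantial probability. The second coordinate of the datum is an independent fair sign, so the second coordinate of $d_k$ has mean square at least $1$. Also $\pi_ky_k\tanh y_k\le B_k\pi_k+Z_k$. Hence
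$$Y_{k+1}-Y_k\ge\eta^2(1-12N^{-3})-2\eta B_kE\pi_k .$$
Divide by $B_k$ and sum:
$$2\eta\sum_{k<N}E\pi_k\ge\eta^2(1-12N^{-3})\sum_{k<N}\frac1{B_k}-\sum_{k<N}\frac{Y_{k+1}-Y_k}{B_k}. \tag{22}$$
The first sum on the right is at least
$$\frac1\beta\log\frac{B_N}{B_0}=\left(\tfrac12-o(1)\right)\frac{\log N}{\eta\theta}.$$
Since $Y_0=0$ and $B_k\le2B_{k-1}$, the second equals
$$\frac{Y_N}{B_{N-1}}+\sum_{k=1}^{N-1}\frac{\beta Y_k}{B_{k-1}B_k}\le4B_N+4\beta N=O(\sqrt N).$$
Multiplying (22) by $\theta/2$ gives $\eta\theta\sum_{k<N}E\pi_k\ge(\tfrac14-o(1))\eta\log N$. As $\theta N\pi_0\to0$, (21) finishes the proof. □

So the exact form of Moreton's theorem fails for trial-by-trial learners at every positive learning rate. No correction of order smaller than $\log N$ can repair it uniformly over constraint sets. The mechanism is entropic drift: a particle jostled between diverging walls is pushed toward the wide end. That effect is known in diffusion (Zwanzig, 1992) and in stochastic gradient descent (e.g., Di Carlo et al., 2025).

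## 9 Transfer can produce as much acceleration as the bound allows

For MaxEnt, (15) and (16) allow an excess gain per trial of order $\eta\|w_0\|^2$. Arbitrarily small initial weights can produce it.

**Proposition 6.** *Fix $\eta>0$, $\rho>0$, and any of the three rules. For every sufficiently large $N$ there is an example with $\|w_0\|=\rho$ and*
$$E[\lambda_N-\lambda_0]\ge N\left(\Delta+\tfrac15\eta\tanh^2\rho\right).$$

*Proof.* Put $\kappa=\frac12\tanh\rho$. Take one positive candidate with scores $v=(\kappa,\sqrt{1-\kappa^2})$, negative candidates with scores $(\pm1,0)$, and $w_0=(\rho,0)$. In the diluted limit, writing $w_k=(u_k,y_k)$,
$$g_k=\left(\kappa-\tanh u_k,\ \sqrt{1-\kappa^2}\right),\qquad\Delta=\eta(1-2\kappa^2).$$
On every run, $y_N=\eta N\sqrt{1-\kappa^2}$. Let $u^*$ satisfy $\tanh u^*=\kappa$. Since $(u-u^*)(\kappa-\tanh u)\le0$, the quantity $E(u_k-u^*)^2$ grows by at most $4\eta^2$ per trial. Thus $Eu_N=O(\sqrt N)$, and
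$$\frac{E[\lambda_N-\lambda_0]}N\longrightarrow\eta(1-\kappa^2)=\Delta+\tfrac14\eta\tanh^2\rho .$$
Choose $N$ large, and then the number of copies. □

With large initial weights, even the coefficient $1/2$ of $\eta\delta^2/\alpha$ in (15) is exact. The idea is to turn the learner through a right angle with almost no loss of speed. Fitting a convex potential to a prescribed curve, including a spiral, is a known technique (Daniilidis et al., 2010; Durand-Cartagena and Lemenant, 2019). Here it must be done within MaxEnt.

**Proposition 7.** *Fix $\eta>0$, $\epsilon>0$, and any of the three rules. There are examples, with arbitrarily long blocks, in which*
$$|\Delta|\le\epsilon\eta,\qquad\left|\frac{\delta^2}{2\alpha}-1\right|\le\epsilon,\qquad E[\lambda_t-\lambda_s]\ge(1-\epsilon)\eta N .$$

*Proof.* Fix $J\ge2$, put $\phi=\pi/(2J)$, and define vectors
$$a_i=(\cos\phi)^{2i}(\cos i\phi,\ \sin i\phi),\qquad0\le i\le J.$$
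Their norms strictly decrease, $a_i\cdot a_{i+1}>\|a_{i+1}\|^2$, and $a_0\cdot a_J=0$. Also $\|a_J\|\to1$ as $J\to\infty$.

Let $z(\tau)$, $0\le\tau\le\tau^*$, be the polygonal path whose stage $i$ has velocity $a_i$ and duration $h^i$, for a small $h>0$. Translate it so that the midpoint of the last stage is the origin. Put $F(\tau)=\int_0^\tau\|\dot z\|^2$, and choose constants $b_i$ so that
$$f_i(\tau)=b_i+a_i\cdot z(\tau)-F(\tau)$$
vanishes throughout stage $i$. During stage $j$, the slope of $f_i$ is $a_i\cdot a_j-\|a_j\|^2$. This is negative for $j<i$ and positive for $j=i+1$. The rise during stage $i+1$ is a positive constant times $h^{i+1}$, and later stages change $f_i$ by $O(h^{i+2})$. Fix $h$ so small that each $f_i$ is strictly positive outside the closed stage $i$.

Choose $b$ larger than $F(\tau^*)$ and all the $b_i$. For large $M$, take one positive candidate with scores $0$ and, for each $i$, $\lceil e^{M(b-b_i)}\rceil$ negative candidates with scores $-a_i$. At weights $Mz(\tau)$, the exponentiated harmonies of type $i$ sum to within a factor of two of
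$$\exp\bigl(M(b-F(\tau)-f_i(\tau))\bigr),$$
while the positive candidate contributes $1$. So as $M\to\infty$, $g(Mz(\tau))\to\dot z(\tau)$, uniformly on compact sets of times that avoid the corners. Start at $w_0=Mz(0)$. Then
$$g_0\to a_0,\qquad\alpha v=g(0)\to a_J,\qquad\alpha\to1,$$
and hence $\Delta\to0$ and $\delta^2\to1+\|a_J\|^2$.

It remains to check that the learner follows the path. For $k\le M\tau^*/\eta$, put $z_k=Mz(\eta k/M)$, and write $z_{k+1}-z_k=\eta(g(z_k)+e_k)$. The $e_k$ are bounded and tend to zero uniformly away from the corners, so $\sum_k\|e_k\|=o(M)$. On every run, $\|w_k-z_k\|=O(M)$. By (1) and (3),
$$E\|w_{k+1}-z_{k+1}\|^2\le E\|w_k-z_k\|^2+O(M)\|e_k\|+O(1).$$
Summing gives $E\|w_k-z_k\|^2=o(M^2)$, uniformly in $k$.

The block corresponding to the last stage has length $N\sim Mh^J/\eta$. On it, $E[w_t-w_s]/N\to\eta a_J$, and so $E[\lambda_t-\lambda_s]/N\to\eta\|a_J\|^2$. Choose $J$ large and then $M$ large. □

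## 10 Discussion

The link between abruptness and transfer does not depend on the batch idealization, on infinitesimal steps, or on the MaxEnt form of the grammar. For all the learners studied here, sustained improvement above the initial rate requires a mismatch between the initial error and the test. In a design matched at zero, that mismatch can come only from the initial weights. Sampling noise adds at most a logarithm to the expected gain. Several questions remain.

▷ What is the exact cost of noise? Propositions 2 and 5 determine its order for long blocks, but not its constant. We have not shown that the single-trial correction in Proposition 4 has the best order.

▷ How large is the mismatch in practice? In Noisy Harmonic Grammar, $p(0)$ need not be uniform, so a standard design need not be matched at zero. Proposition 2 still applies, but it may permit acceleration from zero weights where it forbids it for MaxEnt. That difference could help to distinguish the models.

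▷ What happens in Stochastic Optimality Theory? Its winner is chosen by ranking, so the derivation of (2) does not apply, and the present results do not cover it.

## References

Barzilai, G., O. Shamir, and M. Zamani (2025). Are convex optimization curves convex? arXiv:2503.10138.

Beretta, G., T. Cesari, R. Colomboni, and A. Paudice (2026). Sharp last-iterate bounds for the stochastic subgradient method. arXiv:2611.27922.

Berthet, Q., M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach (2020). Learning with differentiable perturbed optimizers. In *Advances in Neural Information Processing Systems 33*.

Boersma, P. and J. Pater (2016). Convergence properties of a gradual learning algorithm for Harmonic Grammar. In J. J. McCarthy and J. Pater (Eds.), *Harmonic Grammar and Harmonic Serialism*, pp. 389–434. Equinox.

Brézis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.

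Daniilidis, A., O. Ley, and S. Sabourau (2010). Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. *Journal de Mathématiques Pures et Appliquées 94*, 183–199.

Di Carlo, L., C. Goddard, and D. J. Schwab (2025). Entropic confinement and mode connectivity in overparameterized neural networks. arXiv:2512.06297.

Durand-Cartagena, E. and A. Lemenant (2019). Self-contracted curves are gradient flows of convex functions. *Proceedings of the American Mathematical Society 147*, 2517–2531.

Flemming, E. (2021). Comparing MaxEnt and Noisy Harmonic Grammar. *Glossa 6*(1).

Gallistel, C. R., S. Fairhurst, and P. Balsam (2004). The learning curve: implications of a quantitative analysis. *Proceedings of the National Academy of Sciences 101*, 13124–13131.

Harvey, N. J. A., C. Liaw, Y. Plan, and S. Randhawa (2019). Tight analyses for non-smooth stochastic gradient descent. In *Conference on Learning Theory*.

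Hayes, B. (2017). Varieties of Noisy Harmonic Grammar. In *Proceedings of the 2016 Annual Meeting on Phonology*.

Jäger, G. (2007). Maximum Entropy models and Stochastic Optimality Theory. In *Architectures, Rules, and Preferences*, pp. 467–479. CSLI Publications.

McFadden, D. (1981). Econometric models of probabilistic choice. In C. F. Manski and D. McFadden (Eds.), *Structural Analysis of Discrete Data with Econometric Applications*. MIT Press.

Moreton, E. (2018). Conditions on abruptness in a gradient-ascent Maximum Entropy learner. *Proceedings of the Society for Computation in Linguistics 1*, 113–124.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability 22*, 1679–1706.

Shamir, O. and T. Zhang (2013). Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In *International Conference on Machine Learning*.

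Zhang, T. (2004). Solving large scale linear prediction problems using stochastic gradient descent algorithms. In *International Conference on Machine Learning*.

Zwanzig, R. (1992). Diffusion past an entropy barrier. *Journal of Physical Chemistry 96*, 3926–3930.
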